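\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage{microtype}
\usepackage{float}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}

\setlist[enumerate]{leftmargin=1.7em,itemsep=0.25em,topsep=0.35em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\newtcolorbox{algorithmbox}[1]{
  colback=blue!3,colframe=blue!45!black,boxrule=0.7pt,
  title={#1},fonttitle=\bfseries
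}

\title{A Short Proof of Projection-Free Linear Convergence\\on Smooth Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazan recently proved that a smooth, strongly convex function can be minimized
over a smooth convex body at a linear rate, with one gradient and one tangent
query per iteration and no projection onto the body.

We give a short proof of this guarantee by way of a simpler method: take a
gradient step of fixed step size and, if it leaves the body, project it onto an
interior ball tangent at the exit point. Expanding one square shows that this
makes at least half the progress of the true projection, so the usual analysis
of projected gradient descent applies. We also derive the membership-oracle form
of the result from first principles, with $\widetilde O(d)$ queries per
iteration in dimension $d$.
\end{abstract}

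\section{Introduction}

The problem is to minimize an $\alpha$-strongly convex, $\beta$-smooth function
$f$ over a convex body $\K\subset\R^d$ without projecting onto $\K$. The body is
assumed to be $\rho$-smooth, meaning that a ball of radius $\rho$ rolls freely
inside it. If gradients have norm at most $G$ and the initial gap is at most
$H_0$, a theorem of Hazan~\cite{hazan2026} says that error $\eps$ is attainable in
\[
  O\!\left(\left(\frac{\beta}{\alpha}+\frac{G}{\alpha\rho}\right)
  \log\frac{H_0}{\eps}\right)
\]
iterations. An iteration costs one gradient, together with either one tangent
query or $\widetilde O(d)$ membership queries.

Hazan's proof builds an approximate local linear-optimization oracle. It
minimizes a linear function over the intersection of a ball and a halfspace,
shows that the halfspace is active, repairs the minimizer, and verifies that the
repair is small and stays in the ball. An induction then absorbs the repair
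errors, using damped steps and a schedule of shrinking radii.

Our observation is that one inequality can replace all of these steps. Suppose
that a short gradient step from $x$ to $y$ leaves $\K$, and let $p$ be the
projection of $y$ onto an interior ball tangent at the exit point
(Figure~\ref{fig:step}). Then
\[
  \norm{y-p}^2\le\tfrac12\norm{y-x}^2+\tfrac12\dist(y,\K)^2 .
\]
So moving from $x$ to $p$ reduces the squared distance to $y$ by at least half as
much as moving to the true projection would. Up to scaling and an additive
constant, that squared distance is the quadratic model minimized by projected
gradient descent. We therefore inherit its rate, losing only a factor of two.

This proves Hazan's guarantee with the same hypotheses, iteration bound and
oracle cost. The simplification includes the algorithm: we replace the
shrinking-radius method rather than reanalyze its iterates. All proofs are
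self-contained.

\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=1.3,>=Latex,font=\small]
  \begin{scope}
    \clip (-3.6,-2.4) rectangle (3.6,0.2);
    \draw[blue!55!black,very thick,fill=blue!7] (0,-5) circle[radius=5];
    \draw[orange!85!black,thick,fill=orange!13] (0,-2) circle[radius=2];
  \end{scope}
  \coordinate (x) at (-0.378,-0.21);
  \coordinate (q) at (0,0);
  \coordinate (y) at (1.35,0.75);
  \coordinate (m) at (0,-2);
  \coordinate (p) at (0.881,-0.205);
  \draw[gray,dashed] (-3.2,0) -- (3.2,0);
  \draw[gray] (q) -- (m) node[midway,left,black] {$s$};
  \draw[gray,dotted,thick] (m) -- (p);
  \draw[thick,->] (q) -- (0,0.85) node[left] {$n$};
  \draw[thick,->] (x) -- (y);
  \draw[orange!85!black,very thick,->] (y) -- (p);
  \fill (x) circle[radius=1.2pt] node[below left] {$x$};
  \fill (q) circle[radius=1.2pt] node[above left] {$q$};
  \fill (y) circle[radius=1.2pt] node[right] {$y$};
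  \fill (p) circle[radius=1.2pt] node[below=3pt,xshift=3pt] {$p$};
  \fill (m) circle[radius=1.2pt] node[right] {$m$};
  \node[blue!55!black] at (-2.7,-1.7) {$\K$};
\end{tikzpicture}
\caption{The step from $x$ to $y$ exits $\K$ at $q$. The next iterate $p$ is the
point nearest to $y$ in the interior tangent ball $\B(m,s)$.}
\label{fig:step}
\end{figure}

\subsection{Related work}

The result and the oracle model are due to Hazan~\cite{hazan2026}, whose proof
combines the shrinking neighborhoods of Garber and Hazan~\cite{garberhazan2016}
with the tangent-plane repair of Levy and Krause~\cite{levykrause2019}. We keep
two ingredients of his method: the query along the negative gradient, and the
projection onto a ball tangent at the exit point. He applies that projection to
the solution of a relaxed linear problem, whereas we apply it to the gradient
step itself.

Interior balls have long served as substitutes for a smooth constraint. The
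moving balls method of Auslender, Shefi and Teboulle~\cite{ast2010} minimizes a
quadratic model over balls built from values and gradients of constraint
functions. Our step is of this type, with the ball supplied by a tangent query.
Rinaldi and Zeffiro~\cite[Section~6.3]{rinaldizeffiro2020} also use interior
tangent balls, to construct feasible directions.

Proposition~\ref{prop:outer} is the standard function-value analysis of projected
gradient descent \cite{nesterov2013,hazan2016}, with a factor $\frac12$ inserted.
Pokutta~\cite[Theorem~6.4]{pokutta2026} likewise obtains a constant fraction of
the projected-gradient rate from inexact projections. He computes them with a
linear-optimization oracle and assumes outer as well as inner tangent balls,
which rules out flat faces.

For membership access, Hazan takes finite differences of the squared gauge,
relying on a smoothness theorem of Liu and Grimmer~\cite{liugrimmer2023}. We
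instead borrow a technique from comparison-based optimization, where a normal
direction is found by sign tests and bisection; see Karabag, Neary and
Topcu~\cite{karabag2021}, Tao et al.~\cite{tao2024}, and Scheinberg and
Xiong~\cite{scheinbergxiong2026}. In particular, a signed sum of basis vectors
already serves as a reference direction in~\cite{tao2024}.

\section{Exact-Tangent Algorithm and Main Result}\label{sec:exact}

Write $\B(m,s)$ for the closed Euclidean ball with center $m$ and radius $s$. An
outward unit normal at $q\in\partial\K$ is a unit vector $n$ with
$\ip{n}{z-q}\le0$ for all $z\in\K$. The body $\K$ is \emph{$\rho$-smooth} if it
contains $\B(q-\rho n,\rho)$ for every such pair $(q,n)$. Smaller balls tangent at
$q$ lie inside this one, so
\begin{equation}\label{eq:between}
  \B(q-sn,s)\subseteq\K\subseteq\{z:\ip{n}{z-q}\le0\}
  \qquad\text{for }0<s\le\rho .
\end{equation}
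An \emph{exact tangent query} takes $x\in\K$ and $y\in\R^d$. It reports the point
$q$ of $[x,y]\cap\K$ farthest from $x$ and, if $q\ne y$, an outward unit normal
at $q$.

We use $\alpha$-strong convexity and $\beta$-smoothness of $f$ only through
\begin{equation}\label{eq:f}
  \frac\alpha2\norm{z-x}^2
  \le f(z)-f(x)-\ip{\nabla f(x)}{z-x}
  \le\frac\beta2\norm{z-x}^2
  \qquad\text{for }x,z\in\K,
\end{equation}
where $0<\alpha\le\beta$. Let $x^\star$ minimize $f$ on $\K$, and put
$f^\star:=f(x^\star)$.

\begin{theorem}[Linear convergence with a fixed step size]\label{thm:main}
Suppose that $f$ satisfies \eqref{eq:f} and $\norm{\nabla f}\le G$ on a compact
$\rho$-smooth convex body $\K\subset\R^d$. Let $x_0\in\K$ have
$f(x_0)-f^\star\le H_0$, and let $0<\eps<H_0$. The tangent-ball method below keeps
all iterates in $\K$ and achieves $f(x_T)-f^\star\le\eps$ for
\[
  T=\left\lceil
  2\max\left\{\frac\beta\alpha,\frac{G}{\alpha\rho}\right\}
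  \log\frac{H_0}{\eps}\right\rceil,
\]
at the cost of one gradient and one exact tangent query per iteration.
\end{theorem}

\paragraph{Parameters.}
The step size and the ball radius are fixed throughout the paper:
\[
  \eta:=\min\left\{\frac1\beta,\frac\rho G\right\},
  \qquad
  s:=\eta G\le\rho .
\]
Thus every gradient step has length at most $s$. The constants $\alpha$ and $H_0$
serve only to determine $T$, and no diameter bound is needed.

\subsection{Half of a projection suffices}

For $x\in\K$ and $y\in\R^d$, call $p\in\K$ a \emph{half-projection of $y$ from $x$
with error $E\ge0$} if
\begin{equation}\label{eq:half}
  \norm{y-p}^2\le\tfrac12\norm{y-x}^2+\tfrac12\dist(y,\K)^2+E .
\end{equation}
Theorem~\ref{thm:main} uses only $E=0$; the error term is for
Section~\ref{sec:membership}.

\begin{proposition}[Descent from a half-projection]\label{prop:outer}
If $x\in\K$, $y=x-\eta\nabla f(x)$, and $p\in\K$ satisfies \eqref{eq:half}, then
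\[
  f(p)-f^\star\le\left(1-\frac{\alpha\eta}{2}\right)\bigl(f(x)-f^\star\bigr)
  +\frac{E}{2\eta}.
\]
\end{proposition}

\begin{proof}
Consider the quadratic model
\[
  Q(z):=\ip{\nabla f(x)}{z-x}+\frac{\norm{z-x}^2}{2\eta}
  =\frac{\norm{y-z}^2-\norm{y-x}^2}{2\eta}.
\]
By \eqref{eq:f} with $\beta\le1/\eta$, and then by \eqref{eq:half},
\[
  f(p)-f(x)\le Q(p)\le\frac12Q(z)+\frac{E}{2\eta}
  \qquad\text{for every }z\in\K .
\]
Take $z=x+\alpha\eta(x^\star-x)$, which lies in $\K$ because $\alpha\eta\le1$.
Strong convexity gives
\[
  Q(z)=\alpha\eta\left(\ip{\nabla f(x)}{x^\star-x}
  +\frac\alpha2\norm{x^\star-x}^2\right)
  \le-\alpha\eta\bigl(f(x)-f^\star\bigr).\qedhere
\]
\end{proof}

\subsection{The tangent-ball step}

\begin{algorithmbox}{Tangent-ball step}
Given $x\in\K$ and $y\in\B(x,s)$:
\begin{enumerate}
  \item Make the tangent query $(x,y)$. If $y\in\K$, return $p=y$.
  \item Otherwise the query gives $q$ and $n$. Put $m=q-sn$ and return the point
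  of $\B(m,s)$ nearest to $y$, namely
  \[
    p=m+s\,\frac{y-m}{\norm{y-m}} .
  \]
\end{enumerate}
\end{algorithmbox}

The \emph{tangent-ball method} obtains $x_{t+1}$ by applying this step to $x=x_t$
and $y=x_t-\eta\nabla f(x_t)$.

\begin{lemma}[One tangent gives a half-projection]\label{lem:half}
The returned point $p$ lies in $\K$ and satisfies \eqref{eq:half} with $E=0$.
\end{lemma}

\begin{proof}
The case $y\in\K$ is immediate, so let $y\notin\K$. By \eqref{eq:between}, the
ball $\B(m,s)$ lies in $\K$; hence $y$ is outside it and $p\in\K$. Put
$b:=\norm{y-p}$ and $\delta:=\dist(y,\K)$. Since $q$ lies both in the ball and on
$[x,y]$,
\begin{equation}\label{eq:chain}
  \delta\le b\le\norm{y-q}\le\norm{y-x}\le s .
\end{equation}
Every $z\in\K$ has $\ip{n}{y-q}\le\ip{n}{y-z}\le\norm{y-z}$, so
$\ip{n}{y-q}\le\delta$. Now expand the squared distance from $y$ to the center $m$:
\[
  (s+b)^2=\norm{(y-q)+sn}^2\le\norm{y-x}^2+2s\delta+s^2 .
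\]
Rearranging and using \eqref{eq:chain},
\[
  \norm{y-x}^2-b^2\ge2s(b-\delta)\ge(b+\delta)(b-\delta)=b^2-\delta^2 .
\]
Thus $2b^2\le\norm{y-x}^2+\delta^2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $x_t\in\K$, then $\norm{\eta\nabla f(x_t)}\le s$, so Lemma~\ref{lem:half}
applies and $x_{t+1}\in\K$. Proposition~\ref{prop:outer} with $E=0$ then gives
\[
  f(x_T)-f^\star\le(1-\alpha\eta/2)^TH_0\le e^{-\alpha\eta T/2}H_0\le\eps,
\]
because $1/(\alpha\eta)=\max\{\beta/\alpha,\,G/(\alpha\rho)\}$.
\end{proof}

\section{Replacing tangents by membership queries}\label{sec:membership}

Suppose now that the only access to $\K$ is an exact test of whether a point
belongs to it. The tangent query was used solely to find the center $m$. By
\eqref{eq:between}, testing a point near $q$ reveals on which side of the tangent
hyperplane it lies, up to a second-order error, and so bisection can locate $m$.
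We then project onto a slightly smaller ball around the estimated center.
Appendix~\ref{app:membership} carries this out and proves the following.

\begin{proposition}[Half-projection from membership]\label{prop:membership}
Let $\K$ be $\rho$-smooth and $0<s\le\rho$. Given $x\in\K$, $y\in\B(x,s)$ and
$0<\zeta\le1$, one can deterministically compute $p\in\K$ satisfying
\eqref{eq:half} with $E=8\zeta s^2$, using $O(d\log(2d/\zeta))$ membership queries.
\end{proposition}

\begin{corollary}[Linear convergence from membership]\label{cor:membership}
In the setting of Theorem~\ref{thm:main}, with a membership oracle in place of
tangent access, a deterministic method with feasible iterates achieves
$f(x_T)-f^\star\le\eps$ for
\[
  T=\left\lceil
  4\max\left\{\frac\beta\alpha,\frac{G}{\alpha\rho}\right\}
  \log\frac{H_0}{\eps}\right\rceil .
\]
Its only oracle calls in an iteration are one gradient and
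$O\bigl(d\log(1+d+G^2/(\alpha\eps))\bigr)$ membership queries.
\end{corollary}

\begin{proof}
Replace the tangent-ball step by Proposition~\ref{prop:membership} with
$\zeta:=\min\{1,\alpha\eps/(16G^2)\}$, which gives the stated query count. Then
$E/(2\eta)=4\zeta\eta G^2\le\alpha\eta\eps/4$. By Proposition~\ref{prop:outer},
the gaps $h_t:=f(x_t)-f^\star$ satisfy
\[
  h_{t+1}\le\left(1-\frac{\alpha\eta}2\right)h_t+\frac{\alpha\eta}4\,\eps
  \le\left(1-\frac{\alpha\eta}4\right)\max\{h_t,\eps\}.
\]
Hence $h_T\le\max\{(1-\alpha\eta/4)^TH_0,\,\eps\}=\eps$.
\end{proof}

This implies \cite[Corollary~3.2]{hazan2026}. That result additionally assumes
known radii $r\le\rho\le R$ with $\B(0,r)\subseteq\K\subseteq\B(0,R)$, and it
allows $O(d\log Q_\eps)$ queries per iteration, where
\[
  Q_\eps=d+\frac Rr+\frac{\alpha R^2}{\eps}\left(1+\frac{G}{\alpha\rho}\right)^2
  \ge d+1+\frac{G^2}{\alpha\eps}.
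\]

\section{Conclusion}

For steps no longer than its radius, the interior ball tangent at the exit point
delivers at least half the progress of a projection onto the whole body. Hazan's
rate is therefore that of projected gradient descent with its step size capped at
$\rho/G$, and this cap accounts for the term $G/(\alpha\rho)$.

\appendix

\section{Details of the membership step}\label{app:membership}

\begin{lemma}[Locating the center]\label{lem:center}
In the setting of Proposition~\ref{prop:membership}, suppose that $y\notin\K$. Let
$q$ be the point where $[x,y]$ exits $\K$, let $n$ be an outward unit normal
there, and put $m=q-sn$. Then $O(d\log(2d/\zeta))$ membership queries suffice to
find, deterministically, a point $\widehat m$ with $\norm{\widehat m-m}\le\zeta s$.
\end{lemma}

\begin{proof}
Rescale so that $s=1$, and set $\tau:=\zeta/(7d)$ and $\mu:=\tau/(9d)$. Bisection
of $[x,y]$ gives $\widehat q$ with $\norm{\widehat q-q}\le\mu^2$ in
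$\lceil2\log_2(1/\mu)\rceil$ queries.

\paragraph{A sign test.}
For $\norm w\le3\sqrt d$, \emph{testing $w$} means querying $z=\widehat q+\mu w$.
We have
\[
  \norm{z-q}\le4\sqrt d\,\mu,
  \qquad
  \bigl|\ip n{z-q}-\mu\ip nw\bigr|\le\mu^2 .
\]
If $z\in\K$, then $\ip n{z-q}\le0$. If $z\notin\K$, then $\norm{z-q+n}>1$ by
\eqref{eq:between}, so $\ip n{z-q}>-\frac12\norm{z-q}^2\ge-8d\mu^2$. Since
$(8d+1)\mu\le\tau$,
\begin{equation}\label{eq:sign}
  z\in\K\ \Longrightarrow\ \ip nw\le\tau,
  \qquad
  z\notin\K\ \Longrightarrow\ \ip nw\ge-\tau .
\end{equation}

\paragraph{A reference direction.}
Test each standard basis vector $e_i$. Set $\sigma_i=-1$ if the queried point is
in $\K$, and $\sigma_i=1$ otherwise. By \eqref{eq:sign}, $\sigma_in_i\ge-\tau$,
and hence $\sigma_in_i\ge|n_i|-2\tau$. Thus $c:=\ip n\sigma$ satisfies
\[
  \tfrac12\le1-2d\tau\le c\le\sqrt d .
\]

\paragraph{The coordinates of the normal.}
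For each $i$, search for $n_i/c$ by bisection of $[-2,2]$. At the current midpoint
$\lambda$, test $w=e_i-\lambda\sigma$, for which $\norm w\le3\sqrt d$ and
$\ip nw=n_i-\lambda c$. If the queried point is in $\K$, then \eqref{eq:sign}
gives $n_i/c\le\lambda+2\tau$, and we keep the lower half. Otherwise
$n_i/c\ge\lambda-2\tau$, and we keep the upper half. So $n_i/c$ always stays
within $2\tau$ of the current interval. After $\lceil\log_2(4/\tau)\rceil$ tests,
the midpoint $v_i$ satisfies $|v_i-n_i/c|\le3\tau$.

It follows that $\norm{cv-n}\le3d\tau<1$, so $v\ne0$. Since
$\widehat n:=v/\norm v$ is the unit vector nearest to $cv$, we get
$\norm{\widehat n-n}\le2\norm{cv-n}\le6d\tau$. The point
$\widehat m:=\widehat q-\widehat n$ therefore has
$\norm{\widehat m-m}\le\mu^2+6d\tau\le\zeta$. The total number of queries is
$O(\log(1/\mu)+d\log(4/\tau))=O(d\log(2d/\zeta))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:membership}]
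Query $y$, and return it if it lies in $\K$. Otherwise take $\widehat m$ from
Lemma~\ref{lem:center}, and return the projection $p$ of $y$ onto the first ball in
\[
  \B\bigl(\widehat m,(1-\zeta)s\bigr)\subseteq\B(m,s)\subseteq\K .
\]
Let $b=\norm{y-m}-s$, as in the proof of Lemma~\ref{lem:half}. Then
\[
  \norm{y-p}=\norm{y-\widehat m}-(1-\zeta)s\le b+2\zeta s .
\]
Since $b\le s$ and $\zeta\le1$, squaring gives $\norm{y-p}^2\le b^2+8\zeta s^2$.
Lemma~\ref{lem:half} bounds $b^2$ by
$\frac12\norm{y-x}^2+\frac12\dist(y,\K)^2$, which proves \eqref{eq:half} with
$E=8\zeta s^2$.
\end{proof}

\end{document}
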